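# Surplus eigenfunctions, nodal sets and optimal decoding in distributed regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—In consensus-based kernel regression, $S$ randomly placed sensors average the products of their measurements with the first $E$ kernel eigenfunctions. We ask whether it is worth averaging coefficients on which the signal has no component. We assume bounded eigenfunctions, a signal in a known finite-dimensional eigenspace, and Gaussian noise of known variance $\sigma^2\le1$. For $E\log S=o(S)$ and $E=o(\sigma^6S)$ we find the local asymptotic minimax error of estimators that see only the averaged vector, and attain it without knowing $S$. For Fourier eigenfunctions on the $d$-dimensional torus, this error is governed by the zero set of the signal. If $d\ge2$, then for almost every signal that changes sign the optimal mean squared error has order $(\sigma+E^{-1/d})/S$. The centralized error has order $\sigma^2/S$, while the usual shrinkage estimator stays above $c/S$, with $c$ independent of $\sigma$, however its regularization is tuned. If $d=1$ and the zeros are simple, the same law holds exactly when the signal has the largest possible number of real zeros.

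**Index Terms**—distributed regression, average consensus, self-tuning, Fisher information, nodal sets, Toeplitz matrices

## I. INTRODUCTION

A network can estimate a function through one average consensus. Each sensor multiplies its measurement by the kernel eigenfunctions at its location, the network averages these vectors, and each sensor shrinks the result. Varagnolo, Pillonetto and Schenato [1] calibrate the two parameters of this scheme: a guess of the network size, and the number $E$ of eigenfunctions. They stop increasing $E$ once the truncation error is negligible, on the ground that a larger value may waste resources.

We test this principle in the case most favorable to it, where the truncation error is exactly zero. Every further coefficient then has mean zero. It is, however, correlated with the error that the random locations cause in the useful coefficients. How much of that error can it remove?

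*Literature review:* the estimator comes from [2]. The closest analysis is [3], which proves error bounds, tunes the parameters by unbiased risk estimation, and observes that too large an $E$ degrades the estimate. In [1]–[3] the estimators built on the averaged vector alone shrink it coordinate by coordinate.

Using surplus moments as control variates is classical. Our decoder is a two-step generalized method of moments [4], related to the auxiliary instruments of [5], and its variance for fixed $E$ is standard. Growing families of control variates are studied in [6], with observed locations. Our lower bound projects score functions as in [7], which treats one-dimensional sums.

Three other ideas have antecedents. Generic multivariate trigonometric polynomials are determined by their zero crossings [8]. Zeros of an intensity profile increase Fisher information in optics [9]. Inverses of one-dimensional Toeplitz matrices whose symbol has a zero are analyzed in [10]. We know of no earlier determination of the best error obtainable from the consensus vector.

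*Statement of contributions:* for finite-dimensional signals, bounded eigenfunctions and Gaussian noise of known variance, we obtain:

- a decoder that needs neither $S$ nor a second consensus, and a matching lower bound for all decoders when $E\log S=o(S)$ and $E=o(\sigma^6S)$;
- on the torus, for signals with a nonempty regular zero set, an explicit formula for the information as $\sigma+E^{-1/d}\to0$, uniform in the relative size of the two terms;
- in the same setting, a dichotomy. The normalized error has order $\sigma+E^{-1/d}$ if the zero set determines the signal up to scale, and has an explicit positive floor otherwise.

These results describe what the consensus vector contains. A protocol that also averages the Gram matrix can reproduce centralized least squares, and is outside their scope.

*Organization of the manuscript:* Sec. II fixes the framework and Sec. III gives two benchmarks. Sec. IV derives the optimal decoder, and Sec. V studies the role of $E$. Sec. VI solves an example and Sec. VII concludes. Proofs are in the appendix.

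## II. REGRESSION FRAMEWORK

Sensor $i$ observes
$$y_i=f(x_i)+\nu_i,\qquad i=1,\dots,S .$$
The locations $x_i$ have a known law $\mu$ on a compact set $\mathcal X$. The noises $\nu_i$ are centered Gaussian with known standard deviation $\sigma\in[0,1]$. All these variables are independent.

The kernel has orthonormal eigenfunctions $\phi_e\in L^2(\mu)$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Let $\mathcal H^E$ be the span of $\phi_1,\dots,\phi_E$. We identify functions with their coefficient vectors, so $\|\cdot\|$ is both the $L^2(\mu)$ and the Euclidean norm.

**Assumption 1** The eigenfunctions satisfy $|\phi_e|\le\bar\phi<\infty$ for all $e$, and $0\ne f\in\mathcal H^D$ for a known $D\le E$.

This assumption holds throughout. The signal and $D$ are fixed, while $E$ and $\sigma$ may vary with $S$. Constants, including those in $\lesssim$ and $\asymp$, never depend on $S$, $E$ or $\sigma$.

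With $C(x):=[\phi_1(x),\dots,\phi_E(x)]^T$, the network computes exactly
$$\mathcal Z:=\frac1S\sum_{i=1}^S y_iC(x_i).$$
We write $\mathcal Z=(\mathcal Z_0,\mathcal Z_1)$, where $\mathcal Z_0$ has $D$ entries, and split matrices in the same way. The surplus block $\mathcal Z_1$ has mean zero.

Let $w:=\sigma^2+f^2$. The covariance of one summand is
$$\Sigma=T(f)-ff^T,\qquad T(f):=\int w\,CC^T\,d\mu ,$$
and its quadratic form is
$$V(g):=g^T\Sigma g=\sigma^2\|g\|^2+\|fg-\langle f,g\rangle\|^2. \tag{1}$$

## III. CENTRALIZED AND DISTRIBUTED REGRESSION

For $\sigma>0$ the full data set has Fisher information $S\sigma^{-2}I$ on $\mathcal H^D$. The centralized benchmark is therefore $D\sigma^2/S$.

The distributed estimator of [1] is
$$b_d(S_g,E):=\operatorname{diag}\Big(\frac{\lambda_e}{\gamma/S_g+\lambda_e}\Big)\mathcal Z ,$$
where $\gamma>0$ is the regularization parameter and $S_g$ is a guess of $S$. Even an oracle that knows $f$ can remove only one direction of its error.

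**Proposition 2** For fixed $\sigma$,
$$\liminf_{S\to\infty}\ S\,\mathbb E\inf_{S_g>0,\ E\ge D}\|b_d(S_g,E)-f\|^2\ \ge\ \operatorname{tr}\Sigma_{00}-\lambda_{\max}(\Sigma_{00}).$$

In the setting of Sec. V, the right side is bounded away from zero uniformly in $\sigma$.

## IV. OPTIMAL DECODING

### A. Deriving the decoder

Suppose that $\Sigma$ is invertible. For $h\in\mathcal H^D$ define
$$J(h):=h^T\Sigma^{-1}h=\max_{g\in\mathcal H^E}\big\{2\langle h,g\rangle-V(g)\big\}. \tag{2}$$
We also write $J$ for the $D\times D$ matrix of this form, and set
$$R:=\operatorname{tr}J^{-1}.$$

Let $\mathcal H_\perp$ be the span of $\phi_{D+1},\dots,\phi_E$. By the Schur complement formula,
$$R=\sum_{e=1}^D\ \min_{g\in\phi_e+\mathcal H_\perp}V(g). \tag{3}$$
Each $\langle g,\mathcal Z\rangle$ with $g\in\phi_e+\mathcal H_\perp$ is unbiased for the $e$-th coefficient of $f$. The best $g$ depends on $f$, so Algorithm 1 computes it from a pilot estimate.

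> **Algorithm 1** Decoding of the consensus vector
>
> 1. (distributed step) Compute $\mathcal Z$ by average consensus.
> 2. (local step) Regard $\mathcal Z_0$ as a function in $\mathcal H^D$ and form $\tilde T:=T(\mathcal Z_0)$.
> 3. (local step) Compute $\mathcal Z_0-\tilde T_{01}\tilde T_{11}^{+}\mathcal Z_1$, where $+$ denotes the pseudoinverse. Return its projection $\hat f$ on the unit ball centered at $\mathcal Z_0$.

**Proposition 3** If $S\lambda_{\min}(\Sigma)/\log S\to\infty$, then
$$S\,\mathbb E\|\hat f-f\|^2\le(1+o(1))R .$$
This holds uniformly over any bounded set of signals on which the hypothesis holds uniformly.

### B. Information in the consensus vector

To exclude better decoders when $E$ grows, we bound the Fisher information of $\mathcal Z$ directly, without a Gaussian approximation of its law.

**Proposition 4** Let $\sigma>0$, and let $\mathcal I(h)$ be the Fisher information of $\mathcal Z$ in the direction $h\in\mathcal H^D$. There are constants $c_1,c_2$, uniform for bounded $f$, such that $S\ge c_1E(\sigma^{-2}+\log S)$ implies
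$$J(h)\le\frac{\mathcal I(h)}S\le J(h)+c_2\frac{E}{\sigma^6S}\|h\|^2 .$$

Define the local minimax error
$$M_S:=\inf_{\tilde f}\ \sup_{f'\in\mathcal H^D,\ \|f'-f\|\le S^{-1/3}}\mathbb E_{f'}\|\tilde f(\mathcal Z)-f'\|^2 .$$
The decoders in the infimum may know $S$.

**Proposition 5** If $E\log S=o(S)$ and $E=o(\sigma^6S)$, then $M_S=(1+o(1))R/S$, and Algorithm 1 attains this value.

## V. THE NUMBER OF EIGENFUNCTIONS

It remains to understand how $R$ depends on $E$ and $\sigma$.

**Assumption 6** The domain is $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$ and $\mu$ is uniform. The spaces $\mathcal H^D$ and $\mathcal H^E$ consist of the real trigonometric polynomials with frequencies $|k|\le n$ and $|k|\le N$, for integers $1\le n\le N$. The nodal set $\mathcal N:=\{f=0\}$ is nonempty, and $\nabla f\ne0$ on it.

These spaces arise from any stationary kernel whose eigenvalues decrease with $|k|$, such as the periodized Gaussian kernel. Note that $E\asymp N^d$.

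### A. The nodal formula

Let $dA$ be surface measure on $\mathcal N$ divided by $(2\pi)^d$. For $d=1$, surface measure means counting measure. Define
$$\varepsilon:=\sigma+\frac1N,\qquad \ell:=\frac{\sigma}{|\nabla f|}\coth\frac{N\sigma}{|\nabla f|}\quad\text{on }\mathcal N,\qquad p(h):=\lim_{\tau\to0}\int\frac{hf}{\tau^2+f^2}\,d\mu .$$
At $\sigma=0$ we set $\ell=1/N$, so that $\ell\asymp\varepsilon$ in all cases. The principal value $p(h)$ exists because the image of $h\,d\mu$ under $f$ has a smooth density near zero.

**Proposition 7** Under Assumption 6, $\lambda_{\min}(\Sigma)\gtrsim\varepsilon^2$. Moreover, as $\varepsilon\to0$,
$$J(h)=\mathcal J(h)+o(1/\varepsilon)\|h\|^2$$
uniformly in $h\in\mathcal H^D$, where
$$\mathcal J(h):=\pi\int_{\mathcal N}\frac{h^2}{|\nabla f|^2\,\ell}\,dA+\frac{p(h)^2}{\pi\int_{\mathcal N}\ell\,dA}. \tag{4}$$

The terms of (4) can be read as follows:

- A sensor at $x$ enters (1) with weight $\sigma^2+f(x)^2$. The random locations therefore do least harm near $\mathcal N$.
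- $\ell$ is the width of the strip around $\mathcal N$ on which the decoder can focus. It is limited by the bandwidth when $N\sigma\ll1$ and by the noise when $N\sigma\gg1$.
- The first term measures the displacement of the nodal set, which is $h/|\nabla f|$ up to sign.
- The second term measures the scale of $f$, which the nodal set cannot reveal. Indeed $p(f)=1$.

### B. The role of the dimension

The null space of (4) is
$$\mathcal K:=\Big\{h\in\mathcal H^D:\ h=0\text{ on }\mathcal N,\ \int\frac hf\,d\mu=0\Big\}.$$
It is trivial exactly when every element of $\mathcal H^D$ that vanishes on $\mathcal N$ is a scalar multiple of $f$.

**Proposition 8** Parts 1–3 are under Assumption 6, and part 4 uses its spaces.

1. If $\mathcal K=\{0\}$, then $R\asymp\sigma+1/N$ for all $\sigma\in[0,1]$ and $N\ge n$. Also $R=(1+o(1))\operatorname{tr}\mathcal J^{-1}$ as $\varepsilon\to0$.
2. Otherwise, let $\{q_j\}$ be an orthonormal basis of $\{h/f:h\in\mathcal K\}$ and put $R_*:=\sum_j\|fq_j\|^2>0$. Then $R\ge R_*$ for all $\sigma$ and $N$, and $R\to R_*$ as $\varepsilon\to0$.
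3. If $d=1$, then $\dim\mathcal K=2n-\#\mathcal N$.
4. If $d\ge2$, then Lebesgue-almost every $f\in\mathcal H^D$ that changes sign satisfies Assumption 6 and has $\mathcal K=\{0\}$.

**Corollary 9** Let Assumption 6 hold with $\mathcal K=\{0\}$, and let $E\log S=o(S)$.

1. If $E=o(\sigma^6S)$, then
$$M_S\asymp\frac{\sigma+E^{-1/d}}{S}.$$
2. If $d\ge2$, Algorithm 1 has mean squared error $O\big((\sigma+E^{-1/d})/S\big)$ for all $\sigma\in[0,1]$. In particular, $\sigma=0$ and $E\asymp S/\log^2S$ give
$$\mathbb E\|\hat f-f\|^2\lesssim S^{-1-1/d}(\log S)^{2/d}.$$

For a small fixed $\sigma$, surplus eigenfunctions thus lower the order of the error until $E\asymp\sigma^{-d}$. The error then stays at order $\sigma/S$ for all larger $E=o(S/\log S)$. This level is the geometric mean of the errors $1/S$ and $\sigma^2/S$ of Sec. III.

**Remark 10** The range of $E$ is optimal up to the logarithm. Suppose that $\sigma>0$ and that at least $S$ frequencies satisfy $|k|\le N/2-1$, for which $E\ge(2^d+o(1))S$ suffices. Then $\mathcal Z$ almost surely determines $S$ and the whole data set, so every centralized estimator becomes computable. This is Prony's method (cf. [11]), and the appendix recalls the argument.

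## VI. EXAMPLES

Let $d=n=1$, $f(x)=\cos x$, and let $N$ be odd. For $g=\sum g_ke^{ikx}$,
$$V(g)=\sigma^2\sum_k|g_k|^2+\frac14\sum_{k\ne0}|g_{k-1}+g_{k+1}|^2 .$$
Put $L=(N+1)/2$. After alternating signs, (3) becomes $R=3\sigma^2+4\Gamma$, where
$$\Gamma=\min_{\eta_0=1,\ \eta_L=0}\ \sum_{j=1}^{L}\Big[\sigma^2\eta_j^2+\tfrac14(\eta_j-\eta_{j-1})^2\Big].$$
The minimizer is $\eta_j=\sinh(\beta(L-j))/\sinh(\beta L)$ with $\cosh\beta=1+2\sigma^2$, and $4\Gamma=1-\eta_1$. Hence
$$R=\sigma^2+2\sigma\sqrt{1+\sigma^2}\,\coth\big((N+1)\operatorname{arsinh}\sigma\big).$$
This agrees with (4), which gives $\operatorname{tr}\mathcal J^{-1}=2\sigma\coth(N\sigma)$. Some values of $R$ follow.

| $\sigma$ | $E=3$ | $E=7$ | $E=19$ | $E=39$ | $E=199$ | centralized |
|---|---|---|---|---|---|---|
| 0.1 | 1.03 | 0.54 | 0.27 | 0.22 | 0.21 | 0.03 |
| 0.01 | 1.00 | 0.50 | 0.20 | 0.10 | 0.026 | 0.0003 |
| 0 | 1 | 0.5 | 0.2 | 0.1 | 0.02 | 0 |

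By Prop. 2, oracle tuning of $b_d$ cannot go below $1/2$ in any row.

Now keep the same signal but take $n=2$. Then $\mathcal K$ is spanned by $\cos^2x$ and $\cos x\sin x$, and $R_*=1$. No amount of surplus removes this floor.

## VII. CONCLUSIONS

For finite-dimensional signals, a negligible truncation error is not a reason to stop increasing $E$. On the torus, coefficients that carry no signal can reduce the error by an unbounded factor, and the nodal set decides whether they do.

The gain relies on the model class. It is lost in the directions $fq$, with $q$ of mean zero, that the class contains. We therefore make no such claim for infinite-dimensional classes. We have also not proved a lower bound for all decoders at $\sigma=0$, nor described the transition at $E\asymp S$.

## APPENDIX

**Proof of Prop. 2.** Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$, $t=\gamma/S_g$ and $P_t=(I+t\Lambda^{-1})^{-1}$. The error in the first $D$ coordinates is
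$$P_t\mathcal Z_0-f=P_t(\mathcal Z_0-f-t\Lambda^{-1}f).$$
Fix $\eta>0$. For $t\ge\eta$ its norm is at least $\|(I-P_\eta)f\|-\|\mathcal Z_0-f\|$, which tends in probability to a positive constant. For $t\le\eta$ its norm is at least
$$(1+\eta/\lambda_D)^{-1}\operatorname{dist}(\mathcal Z_0-f,\ \mathbb R\Lambda^{-1}f).$$
The central limit theorem and Fatou's lemma, followed by $\eta\to0$, give the claim. ∎

**Proof of Prop. 3.** Put $\tau^2=\lambda_{\min}(\Sigma)$ and $|g|_V=V(g)^{1/2}\ge\tau\|g\|$. We extend this norm to complex $g$. On $\mathcal H_\perp$ we have $|g|_V^2=\int w|g|^2d\mu$.

For $\Delta\in\mathbb C^D$, regarded as a function, let $q=2f\Delta+\Delta^2$. Suppose that all $|\Delta_e|\le r:=\tau/(8D\bar\phi)$, so that $\|\Delta\|_\infty\le\tau/8$. For $g\in\mathcal H^E$ and $g'\in\mathcal H_\perp$ we have $\int\Delta g'd\mu=0$, and hence
$$\int qgg'\,d\mu=2\int\Delta\,(fg-\langle f,g\rangle)\,g'\,d\mu+\int\Delta^2gg'\,d\mu .$$
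By (1),
$$\Big|\int qgg'\,d\mu\Big|\le\tfrac12|g|_V|g'|_V. \tag{5}$$

Fix $e\le D$ and let $g_0$ be the minimizer in (3). Then $\int wg_0g'd\mu=0$ for all $g'\in\mathcal H_\perp$. By (5) and a Neumann series, the equations
$$\int(w+q)(g_0+v_\Delta)g'\,d\mu=0\qquad(g'\in\mathcal H_\perp)$$
have a unique solution $v_\Delta$ in the complexification of $\mathcal H_\perp$. It is holomorphic in $\Delta$, vanishes at $\Delta=0$, and satisfies $|v_\Delta|_V\le|g_0|_V$. Cauchy's estimates give
$$v_\Delta=\sum_{\alpha\ne0}\Delta^\alpha v_\alpha,\qquad |v_\alpha|_V\le r^{-|\alpha|}|g_0|_V .$$

Choose $\eta\to0$ with $S\eta^2\tau^2/\log S\to\infty$. Now take $\Delta=\mathcal Z_0-f$ and $\Omega=\{\max_e|\Delta_e|\le\eta r\}$. The variables $y_i\phi_e(x_i)$ are uniformly sub-Gaussian, so $\mathbb P(\Omega^c)=O(S^{-j})$ for every $j$.

Write $G(g)=\langle g,\mathcal Z-f\rangle$, so that $\mathbb E\,G(g)^2=V(g)/S$ for deterministic $g$. On $\Omega$, the $e$-th error of Algorithm 1 before projection is $G(g_0)+G(v_\Delta)$. Minkowski's inequality gives
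$$\|\mathbf 1_\Omega G(v_\Delta)\|_{L^2}\le\sum_{\alpha\ne0}(\eta r)^{|\alpha|}\|G(v_\alpha)\|_{L^2}\le\big((1-\eta)^{-D}-1\big)\frac{|g_0|_V}{\sqrt S}.$$
For large $S$ the ball of step 3 contains $f$ on $\Omega$, so the projection does not increase the error. Summing over $e$, the event $\Omega$ contributes at most $(1+o(1))R/S$.

On $\Omega^c$ we use $\|\hat f-f\|\le1+\|\Delta\|$. This contributes $O(S^{-3})$, which is negligible because $R\ge\tau^2\ge1/S$ for large $S$. ∎

**Proof of Prop. 4.** *Projection of the score.* For one sensor, let $\xi=yC(x)-f$ and let $s=h(x)\nu/\sigma^2$ be the score in direction $h$. Since $\mathbb E[s\xi]=h$, the residual $u=s-h^T\Sigma^{-1}\xi$ satisfies
$$\mathbb Eu=0,\qquad\mathbb E[u\xi]=0,\qquad\mathbb Eu^2\le\|h\|^2/\sigma^2. \tag{6}$$
By symmetry, the score of $\mathcal Z$ is
$$\mathbb E\Big[\sum_is_i\,\Big|\,\mathcal Z\Big]=h^T\Sigma^{-1}\sum_i\xi_i+S\,\mathbb E[u_1\mid\mathcal Z].$$
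The two terms are orthogonal by (6). Therefore
$$\mathcal I(h)/S=J(h)+S\,\|\mathbb E[u_1\mid\mathcal Z]\|_{L^2}^2. \tag{7}$$

*The other sensors act as Gaussian noise.* Given $x_2,\dots,x_S$, the sum $\sum_{i\ge2}\xi_i$ is Gaussian with covariance $\sigma^2\sum_{i\ge2}C(x_i)C(x_i)^T$. Put $t=\sigma^2(S-1)/2$. By the matrix Chernoff bound [12], this covariance dominates $tI$ except with probability at most
$$E\exp\Big(-\frac{S-1}{8\bar\phi^2E}\Big)\le S^{-2},$$
provided $c_1$ is large. When it does, $\sum_i\xi_i$ can be represented as $\xi_1+\sqrt t\,\zeta$ plus a conditionally independent term, with $\zeta$ standard Gaussian. Conditional Jensen gives
$$\|\mathbb E[u_1\mid\mathcal Z]\|_{L^2}^2\le\|\mathbb E[u\mid\xi+\sqrt t\,\zeta]\|_{L^2}^2+S^{-2}\mathbb Eu^2. \tag{8}$$

*A second-moment computation.* Let $\varphi$ be the centered Gaussian density with covariance $tI$, and let
$$L_z=\exp\big(\langle z,\xi\rangle/t-\|\xi\|^2/2t\big).$$
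Jensen's inequality gives $\mathbb EL_z\ge\exp(-\mathbb E\|\xi\|^2/2t)\gtrsim1$. Let primes denote an independent copy, and put $\rho=\langle\xi,\xi'\rangle/t$. The first term on the right of (8) equals
$$\int\frac{(\mathbb E[uL_z])^2}{\mathbb EL_z}\varphi(z)\,dz\ \lesssim\ \mathbb E[uu'e^\rho]=\mathbb E[uu'(e^\rho-1-\rho)],$$
where the last step uses (6).

Let $P(x,x')=C(x)^TC(x')$. Then $|P|\le\bar\phi^2E$, and $\int P(x,x')^2d\mu(x')\le\bar\phi^2E$ for each $x$. Also
$$t|\rho|\lesssim(1+|\nu|)(1+|\nu'|)(1+|P(x,x')|).$$
For large $c_1$ this gives $|\rho|\le(2+\nu^2+\nu'^2)/32$. With $\theta=(1+|\nu|)^2e^{\nu^2/32}$ we obtain
$$|e^\rho-1-\rho|\le\rho^2e^{|\rho|}\lesssim t^{-2}\theta\theta'(1+P^2).$$
Use $2|uu'|\theta\theta'\le u^2\theta'^2+u'^2\theta^2$ and $\mathbb E\theta^2\lesssim1$. Integrating over the copy that does not carry the factor $u^2$ or $u'^2$ bounds the expectation by a constant times $E\,t^{-2}\,\mathbb Eu^2$. Now (6)–(8) give the claim. ∎

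**Proof of Prop. 5.** On the ball defining $M_S$, the matrix $\Sigma$ varies by $O(S^{-1/3})=o(\sigma^2)$ in operator norm, while $\Sigma\succeq\sigma^2I$. Hence $J$ and $R$ vary by factors $1+o(1)$. Since $\sigma^2S/\log S\to\infty$, Prop. 3 gives the upper bound.

For the lower bound, choose a smooth prior supported in the ball, with information matrix $\mathcal I_{\rm pr}=O(S^{2/3})$. The van Trees inequality [13] states that every decoder has Bayes error at least $\operatorname{tr}(\bar{\mathcal I}+\mathcal I_{\rm pr})^{-1}$, where $\bar{\mathcal I}$ is the prior mean of the information matrix of $\mathcal Z$. Since $\|\Sigma\|\lesssim1$, we have $J(h)\gtrsim\|h\|^2$. Prop. 4 then gives $\bar{\mathcal I}+\mathcal I_{\rm pr}\preceq(1+o(1))SJ$. ∎

**Proof of Prop. 7.** All integrals without an indicated measure are with respect to $\mu$.

*Step 1: the smallest eigenvalue.* For $g\in\mathcal H^E$, put $m=\langle f,g\rangle$ and $\varrho=fg-m$. The frequencies of $\varrho$ are at most $2N$, so $\|\nabla\varrho\|\le2N\|\varrho\|$. Since $\varrho=-m$ on $\mathcal N$, the Sobolev trace inequality gives $|m|\lesssim N\|\varrho\|$. Hence $\|fg\|\lesssim N\|\varrho\|$.

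Integration by parts gives
$$\int g^2|\nabla f|^2=2\int g\,\nabla f\cdot\nabla\varrho+\int g^2f\,\nabla^2f ,$$
where $\nabla^2$ is the Laplacian. Because $f^2+|\nabla f|^2\gtrsim1$, it follows that
$$\|g\|^2\lesssim\|g\|\big(\|\nabla\varrho\|+\|fg\|\big)\lesssim N\|g\|\,\|\varrho\| .$$
By (1), $V(g)\gtrsim\varepsilon^2\|g\|^2$.

For fixed $N$, both $J$ and $\mathcal J$ are continuous at $\sigma=0$. It therefore suffices to prove (4) uniformly for $\sigma>0$.

*Step 2: reformulation.* For $m\in\mathbb R$, define
$$\Phi(g):=2\langle h,g\rangle-\sigma^2\|g\|^2-\|fg-m\|^2=2\langle h+mf,g\rangle-\int wg^2-m^2,$$
and let $Q(h,m):=\max_{\mathcal H^E}\Phi$. Then $Q$ is a quadratic form in $(h,m)$, and $J(h)=\max_mQ(h,m)$. We shall prove that, uniformly for $\|h\|\le1$ and $|m|\le1/\varepsilon$,
$$Q(h,m)=\pi\int_{\mathcal N}\frac{h^2}{|\nabla f|^2\ell}\,dA+2m\,p(h)-\pi m^2\int_{\mathcal N}\ell\,dA+o(1/\varepsilon). \tag{9}$$
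After multiplication by $\varepsilon$, this approximates every coefficient of a quadratic form in $(h,\varepsilon m)$ up to $o(1)$. The coefficient of $(\varepsilon m)^2$ is negative and bounded away from zero. Maximizing over $m$ thus proves (4).

Near $\mathcal N$ use normal coordinates $(z,t)$, where $z\in\mathcal N$ and $t$ is the distance to $\mathcal N$, with the sign of $f$. Fix a small $t_0>0$. Flattening $t$ away from $\mathcal N$ produces a smooth function $\psi$ on $\mathcal X$ that has the sign of $f$, satisfies $|\nabla\psi|\le1$, and equals $t$ on the tube $|t|\le t_0$.

Then $f=a\psi$, where $a$ is smooth and positive, and $a=|\nabla f|$ on $\mathcal N$. With $\kappa:=\sigma/a$ we have $w=a^2(\kappa^2+\psi^2)$.

*Step 3: an approximate maximizer.* For $W\in[N/2,2N]$ put
$$r_W:=h\frac{\cos W\psi}{\cosh\kappa W}+m\sigma\frac{\sin W\psi}{\sinh\kappa W},\qquad g_W:=\frac{h+mf-r_W}{w}.$$
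For every $g$,
$$\Phi(g)=\Phi(g_W)+2\langle r_W,g-g_W\rangle-\int w(g-g_W)^2. \tag{10}$$
Two integrations by parts in $\omega$ verify that
$$g_W=\int_0^W\Big[\frac h{a^2}\,\frac{\sinh\kappa(W-\omega)}{\kappa\cosh\kappa W}\cos\omega\psi+\frac ma\,\frac{\sinh\kappa(W-\omega)}{\sinh\kappa W}\sin\omega\psi\Big]d\omega. \tag{11}$$

We need bounds on these amplitudes. In the sector $|\arg v|\le\pi/8$ one has
$$|\sinh v|\asymp\sinh\operatorname{Re}v,\qquad|\cosh v|\asymp\cosh\operatorname{Re}v,\qquad|v^2+t^2|\asymp|v|^2+t^2\quad(t\in\mathbb R).$$
Hence the functions
$$\frac1{\cosh v},\qquad\frac v{\sinh v},\qquad\frac{\sinh\beta v}{\beta v\cosh v},\qquad\frac{\sinh\beta v}{\beta\sinh v}$$
are bounded there, uniformly in $\beta\in(0,1]$. By Cauchy's estimates, so are their derivatives in $\log v$ on the positive axis.

Take $v=\kappa W=\sigma W/a$ and $\beta=1-\omega/W$, and note that $|m|/W\le2$. For every $j$ we conclude:

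- the amplitudes of $\cos W\psi$ and $\sin W\psi$ in $r_W$ have $C^j$ norm $O(1)$;
- the amplitudes of $\cos\omega\psi$ and $\sin\omega\psi$ in (11) have $C^j$ norm $O(W-\omega)$.

We also use nonstationary phase. Suppose that $|\nabla\varphi|\ge\delta B$ on the support of $u$, and that $\nabla\varphi$ and its derivatives are $O(B)$. Then $j$ integrations by parts give $|\int ue^{i\varphi}|\le c_{j,\delta}B^{-j}\|u\|_{C^j}$. Fix $\delta\in(0,1/2]$.

*Step 4: lower bound on $Q$.* Take $W=(1-\delta)N$. For $|k|>N$ and $0\le\omega\le W$ we have $|\pm\omega\nabla\psi-k|\ge\delta|k|$. By (11), the $k$-th Fourier coefficient of $g_W$ is $O(N^2|k|^{-j})$ for every $j$. So $g_W$ is within $o(1)$ of $\mathcal H^E$ in $L^2$. Since $r_W$ and $w$ are bounded, (10) gives
$$Q\ge\Phi(g_W)-o(1).$$

*Step 5: upper bound on $Q$.* Take $W=(1+\delta)N$, and let $g=T(f)^{-1}(h+mf)$ be the maximizer. By Step 1, $\|g\|\lesssim N^3$. Let $\chi$ be a smooth cutoff, supported in the tube and equal to one near $\mathcal N$. We estimate three parts of (10).

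First, on the support of $\chi$ we have $|\pm W\nabla\psi-k|\ge\delta N$ for $|k|\le N$. Hence $\langle\chi r_W,g\rangle=o(1)$.

Second, $\langle\chi r_W,g_W\rangle$ involves only the phases $\pm(W\pm\omega)\psi$. Hence
$$|\langle\chi r_W,g_W\rangle|\lesssim\int_0^W\frac{W-\omega}{(1+W-\omega)^3}\,d\omega\lesssim1 .$$

Third, $w\gtrsim1$ on the support of $1-\chi$, so
$$2\langle(1-\chi)r_W,g-g_W\rangle-\int w(g-g_W)^2\le\int\frac{(1-\chi)^2r_W^2}{w}\lesssim1 .$$
Together these give $Q\le\Phi(g_W)+O(1)$.

*Step 6: evaluation.* Expanding $\Phi(g_W)=\int[(h+mf)^2-r_W^2]/w-m^2$ yields
$$\Phi(g_W)=\int\frac{h^2}{a^2}F_1+2m\Big(\int\frac{hf}w-\int\frac haF_2\Big)-m^2\int F_3 .$$
Here the following functions are evaluated at $t=\psi$:
$$F_1=\frac{\sinh^2\kappa W+\sin^2Wt}{(\kappa^2+t^2)\cosh^2\kappa W},\qquad F_2=\frac{\kappa\sin2Wt}{(\kappa^2+t^2)\sinh2\kappa W},$$
$$F_3=\frac{\kappa^2}{\kappa^2+t^2}\Big(1+\frac{\sin^2Wt}{\sinh^2\kappa W}\Big).$$
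For $\kappa$ in the sector of Step 3 with $|\kappa|\asymp\sigma$, the inequality $|\sin Wt|\le\min(1,W|t|)$ gives
$$|F_1|\lesssim\frac1{\varepsilon^2+t^2},\qquad|tF_2|\lesssim\frac{\varepsilon}{\varepsilon+|t|},\qquad|F_3|\lesssim\frac{\varepsilon^2}{\varepsilon^2+t^2}.$$
By Cauchy's estimates, the same bounds hold for $\kappa\,\partial_\kappa F_i$.

Restrict each integral containing an $F_i$ to the tube. Then freeze $h$, $a$, $\kappa$ and the Jacobian at $t=0$, which changes each of $h$, $a$, $\log\kappa$ and the Jacobian by $O(|t|)$. The total error in the integral containing $F_i$ is $O(\varepsilon^{i-1}\log(1/\varepsilon))$.

The frozen integral of $F_2$ vanishes because $F_2$ is odd in $t$. Those of $F_1$ and $F_3$ extend to $\mathbb R$ within the same errors. From $\int_{\mathbb R}\cos(2Wt)(\kappa^2+t^2)^{-1}dt=\pi e^{-2\kappa W}/\kappa$ we get
$$\int_{\mathbb R}F_1\,dt=\frac{\pi}{\ell_W},\qquad\int_{\mathbb R}F_3\,dt=\pi\ell_W,\qquad\ell_W:=\kappa\coth\kappa W .$$
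Also $\int hf/w\to p(h)$, since $\sigma\le\varepsilon\to0$. Thus $\Phi(g_W)$ equals the right side of (9) with $\ell_W$ in place of $\ell$.

Finally, $\coth v$ decreases and $v\coth v$ increases, so $\ell_W/\ell=1+O(\delta)$ for $W=(1\pm\delta)N$. Letting $\varepsilon\to0$ and then $\delta\to0$ in Steps 4 and 5 proves (9). ∎

**Proof of Prop. 8.** 1) Since $\ell\asymp\varepsilon$ and $\mathcal K=\{0\}$,
$$\varepsilon\mathcal J(h)\asymp\int_{\mathcal N}h^2\,dA+p(h)^2\asymp\|h\|^2 .$$
Prop. 7 gives both claims for small $\varepsilon$. For $\varepsilon$ bounded below, the eigenvalues of $\Sigma$ are bounded above and below, so $R\asymp1$.

2) For $h\in\mathcal K$, the function $h/f$ is smooth with mean zero. Hence $\langle h,g\rangle=\langle h/f,\ fg-\langle f,g\rangle\rangle$, and (2) gives $J(h)\le\|h/f\|^2$.

The form $J$ increases as $N$ increases and $\sigma$ decreases. Products of $f$ with trigonometric polynomials are dense in $L^2$, so $J(h)\uparrow\|h/f\|^2$ on $\mathcal K$. For $h\notin\mathcal K$, Prop. 7 gives $J(h)\uparrow\infty$.

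Now $u^TJ^{-1}u=\max_h\{2\langle u,h\rangle-J(h)\}$, and the maximizers stay bounded because $J(h)\gtrsim\|h\|^2$. By compactness and monotonicity, this maximum decreases to
$$\max_{h\in\mathcal K}\big\{2\langle u,h\rangle-\|h/f\|^2\big\}=\sum_j\langle u,fq_j\rangle^2 .$$
Summing over $u=\phi_1,\dots,\phi_D$ gives the claim.

3) Here $D=2n+1$ and $\#\mathcal N\le2n$. The evaluations at the points of $\mathcal N$ are linearly independent on $\mathcal H^D$. They all vanish on $f$, whereas $p(f)=1$. Hence $\dim\mathcal K=2n+1-\#\mathcal N-1$.

4) The algebraic argument is the one behind [8]. By Sard's theorem and Fubini's theorem in the constant coefficient, zero is a regular value of almost every $f$.

Regard $f$ as a Laurent polynomial in $z_j=e^{ix_j}$. We use Bertini's theorem [14, Thm. 6.3]: if a morphism from an irreducible complex variety to affine space has image of dimension at least two, then the preimage of a generic affine hyperplane is irreducible. Applied to $z\mapsto(z^k)_{0<|k|\le n}$, it shows that a generic $f$ has an irreducible zero set in $(\mathbb C^*)^d$. The space $\mathcal H^D$ is a real form of the complex coefficient space, so it meets the exceptional algebraic set in measure zero. We may also assume that no Fourier coefficient of $f$ with $|k|\le n$ vanishes.

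Let $f$ have these properties and change sign, and let $h\in\mathcal K$. Near a real zero, the complex zero set of $f$ is the graph of a holomorphic function that is real at real arguments. The function $h$ vanishes on the real part of this graph, hence on the graph, hence on the whole irreducible zero set. Since $\nabla f\ne0$ at that zero, $f$ is itself irreducible. The Nullstellensatz gives $h=fq$ for a Laurent polynomial $q$.

Newton polytopes add under multiplication, and the polytope of $h$ is contained in that of $f$. So $q$ is constant, and $\int h/f=0$ forces $q=0$. ∎

**Proof of Corollary 9.** Part 1 follows from Props. 5 and 8. For $d\ge2$, Prop. 7 gives $\lambda_{\min}(\Sigma)\gtrsim N^{-2}\gtrsim1/E$. Thus Prop. 3 applies, and Prop. 8 gives part 2. ∎

**Proof of Remark 10.** Let $c(x)$ collect the eigenfunctions with $|k|\le N/2$. The matrix $H=S^{-1}\sum_iy_ic(x_i)c(x_i)^T$ is a linear function of $\mathcal Z$.

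Almost surely every $y_i$ is nonzero. Almost surely there are also polynomials $p_i$, with frequencies at most $N/2-1$, such that $p_i(x_j)=\delta_{ij}$. Indeed, the relevant determinant is a nonzero analytic function of the locations. So $H$ has rank $S$, and its range is spanned by the $c(x_i)$.

Suppose that $c(x^*)=\sum_i\alpha_ic(x_i)$ for a point $x^*$ that is not a sensor location. Test this identity on
$$x\mapsto p_i(x)\sum_{l=1}^d\big(1-\cos(x^{(l)}-x^{*(l)})\big),$$
where $x^{(l)}$ is the $l$-th coordinate. This gives $\alpha_i=0$ for every $i$, which is impossible because $c$ contains the constant function. The range of $H$ therefore identifies the locations, and then $y_i=S\langle p_i,\mathcal Z\rangle$. ∎
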